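\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{algo}{Algorithm}

\begin{document}
\title{\textbf{On a Necessary and Sufficient Condition for the Quadratic
Convergence of the Cubic Regularization Method}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yue, Zhou, and So proved that the cubic regularization (CR) method converges
Q-quadratically if a Lipschitzian error bound (EB) holds around the set of
second-order critical points. We replace this hypothesis by one that is necessary
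and sufficient: the iterates $x^k$ converge Q-quadratically to an accumulation
point $\bar x$ if and only if $\|x^k-\bar x\|=o(\|\nabla f(x^k)\|^{1/2})$ along
some subsequence. This holds for every $C^3$ or semialgebraic objective with an
$L$-Lipschitz Hessian. It holds for every objective with such a Hessian once the
regularization parameter exceeds $c_*L$, where $c_*\approx0.567$ is the smallest
possible constant. At a local minimizer of a $C^4$ function the exponent $1/2$
improves to $1/3$, and the error either decays Q-quadratically or is bounded below
by a multiple of $k^{-2}$. The new condition is met by some CR sequence at every
second-order critical point with nonzero Hessian. We also show that a condition on
the sequence is unavoidable: at a local minimizer of an analytic function, and for
a large regularization parameter, all CR sequences converging to that point are
Q-quadratic only if the EB condition holds. The results are applied to
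over-parameterized low-rank matrix recovery, where the EB condition fails at every
solution.
\end{abstract}

\section{Introduction}

Let $f:\RR^n\to\RR$ be of class $C^2$. We are concerned with the problem
\begin{equation}\label{eq:P}
\min_{x\in\RR^n}f(x)
\end{equation}
and with the cubic regularization (CR) method of Griewank~\cite{G81} and Nesterov
and Polyak~\cite{NP06}. The method sets $x^{k+1}=x^k+s^k$, where $s^k$ is a global
minimizer of $m_{\sigma_k}(\cdot\,;x^k)$ and
\[
m_\sigma(s;x):=f(x)+\nabla f(x)^Ts+\frac12s^T\nabla^2f(x)s+\frac\sigma6\|s\|^3 .
\]
Its accumulation points lie in the set
$\X:=\{x:\nabla f(x)=0,\ \nabla^2f(x)\succeq0\}$ of second-order critical points.

The classical local theory gives Q-quadratic convergence when the Hessian at an
accumulation point is positive definite. Yue, Zhou, and So~\cite[Theorem~2]{YZS}
obtained the same rate for non-isolated solutions. They assumed a Lipschitz Hessian,
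a bounded level set, and the error bound (EB) condition
\begin{equation}\label{eq:EB}
\dist(x,\X)\le\kappa\|\nabla f(x)\|
\end{equation}
for all $x$ within a fixed distance of $\X$. Their theorem has been extended in
several ways. Rebjock and Boumal~\cite{RB} showed that near a local minimizer
\eqref{eq:EB} is equivalent to the Polyak--\L{}ojasiewicz and Morse--Bott
conditions, and they allowed inexact steps. Li, Mordukhovich, and Zhu~\cite{LMZ}
required \eqref{eq:EB} only near one accumulation point, and derived superlinear
rates under generalized metric subregularity. Zhou, Wang, and Liang~\cite{ZWL} and
Qian and Pan~\cite{QP} used the Kurdyka--\L{}ojasiewicz (KL) inequality; the latter
obtained the Q-order $2/(3\theta)$ for KL exponents $\theta<2/3$. For related
proximal methods, superlinear rates are known under H\"olderian error bounds with
exponent above $1/2$~\cite{LPQ,LW}.

These conditions are all sufficient ones, and each is imposed on a full neighborhood
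of a solution. They leave open which CR sequences converge quadratically when the
solution is more degenerate. We answer this question with the following notion.

\begin{defi}[SEB Condition]
A sequence $\{x^k\}_{k\ge0}\subset\RR^n\setminus\{\bar x\}$ satisfies the
subsequential error bound (SEB) condition of order $q$ at $\bar x$ if
\[
\limsup_{k\to\infty}\frac{\|\nabla f(x^k)\|}{\|x^k-\bar x\|^q}=\infty .
\]
\end{defi}

This is a H\"olderian bound with exponent $1/q$, required only on an arbitrarily
sparse set of iterates. Our main result (Theorem~\ref{thm:main}) is that \emph{a CR
sequence converges Q-quadratically to an accumulation point if and only if it
satisfies the SEB condition of order $2$ there}. Convergence of the sequence is not
assumed, and the point need not be a local minimizer. It follows that superlinear
progress at infinitely many steps forces quadratic progress at all late steps. Apart
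from a Lipschitz Hessian there is one side condition. It holds if $f$ is $C^3$, if
\eqref{eq:EB} holds, or if $\sigma_k$ is the Lipschitz constant of the Hessian, and
we determine the sharp threshold for $\sigma_k$. The theorem of \cite{YZS} is
therefore a special case. At local minimizers of $C^4$ functions, the SEB condition of
order $3$ suffices, and so does an error of size $o(k^{-2})$ along a subsequence
(Theorem~\ref{thm:smooth}).

The SEB condition refers to the sequence and cannot be checked from $f$ alone. Two
further results show that this is inherent in the problem. Quadratically convergent
CR sequences exist at every point of $\X$ with nonzero Hessian, however degenerate
(Proposition~\ref{prop:fast}). On the other hand, if \eqref{eq:EB} fails at a local
minimizer of an analytic function, then some CR sequence converges to it sublinearly
(Theorem~\ref{thm:nec}). Both hold for any constant parameter larger than twice the
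local Lipschitz constant of the Hessian. In that setting no weaker condition on $f$
alone can replace \eqref{eq:EB}.

We split the error along the kernel of the limiting Hessian and use cones around the
kernel. These ideas come from the study of Newton's method at singular roots by
Reddien~\cite{R78} and Griewank~\cite{G80}. In that line of work, Izmailov, Kurennoy,
and Solodov~\cite{IKS} showed that a root which is $2$-regular in a kernel direction
attracts Newton-type iterates from a starlike domain. We need no $2$-regularity,
which for $\nabla f$ fails in every kernel direction at a singular local minimizer of
a $C^3$ function. The new ingredients are a rescaling argument that reduces a CR step
along the kernel to a moment problem, an induction that runs backward in $k$, and a
degree argument for the limit map of the method.

Section~\ref{sec:CR} recalls the method. Section~\ref{sec:SEB} compares our
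hypotheses with the earlier ones. Section~\ref{sec:main} contains the convergence
theorems and Section~\ref{sec:sharp} shows that they are sharp.
Section~\ref{sec:app} gives an application and Section~\ref{sec:end} concludes.

\subsection{Notations}

Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the
Frobenius norm. The closed ball of radius $\rho$ about the origin is $\BB_\rho$. Once
a point $\bar x\in\X$ is fixed, we write
\[
H:=\nabla^2f(\bar x),\qquad K:=\ker H,\qquad e_k:=\|x^k-\bar x\| .
\]
The orthogonal projectors onto $K$ and $K^\perp$ are $Q$ and $P$. We let $\mu$ be the
least positive eigenvalue of $H$, with $\mu=1$ if $H=0$. Thus $\|Hx\|\ge\mu\|Px\|$
and $x^THx\ge\mu\|Px\|^2$. \emph{In the proofs we translate so that $\bar x=0$ and
$f(\bar x)=0$.} Q-quadratic convergence to $\bar x$ means that $e_k\to0$ and
$e_{k+1}=O(e_k^2)$.

\section{The Cubic Regularization Method}\label{sec:CR}

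A \emph{CR sequence} for \eqref{eq:P} is any sequence produced by the following scheme.

\begin{algo}[The CR Method]\normalfont
Fix $x^0\in\RR^n$ and $0<\underline\sigma\le\overline\sigma$. For $k=0,1,\ldots$,
choose $\sigma_k\in[\underline\sigma,\overline\sigma]$ and a global minimizer $s^k$
of $m_{\sigma_k}(\cdot\,;x^k)$ such that
\begin{equation}\label{eq:accept}
f(x^k+s^k)\le m_{\sigma_k}(s^k;x^k),
\end{equation}
and put $x^{k+1}=x^k+s^k$.
\end{algo}

\begin{ass}\label{ass:lip}
$\nabla^2f$ is $L$-Lipschitz, with $L>0$, on an open convex set $\F$ that contains
the iterates and their accumulation points.
\end{ass}

This includes the setting of \cite{YZS}, where $\overline\sigma=2L$ and $\F$ contains
the initial level set. We use three known facts.

\begin{fact}[{\cite[Lemma~1]{NP06}}]\label{fact:taylor}
If $x,x+s\in\F$, then
\[
\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\le\frac L2\|s\|^2,\qquad
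|f(x+s)-m_0(s;x)|\le\frac L6\|s\|^3 .
\]
In particular, a step within $\F$ satisfies \eqref{eq:accept} whenever $\sigma_k\ge L$.
\end{fact}

\begin{fact}[{\cite[Theorem~3.1]{CGT}}]\label{fact:opt}
For $\sigma>0$, a vector $s$ is a global minimizer of $m_\sigma(\cdot\,;x)$ if and
only if
\begin{align}
\nabla f(x)+\nabla^2f(x)s+\tfrac\sigma2\|s\|s&=0,\label{eq:first}\\
\nabla^2f(x)+\tfrac\sigma2\|s\|I&\succeq0.\label{eq:second}
\end{align}
If the matrix in \eqref{eq:second} is positive definite, the minimizer is unique.
\end{fact}

\begin{fact}[{\cite[Lemma~1 and its proof]{YZS}}]\label{fact:step}
There is a constant $c_1>0$, depending only on $L/\underline\sigma$, such that
$\|s^k\|\le c_1\dist(x^k,\X)$ whenever $\F$ contains $x^k$ and a point of $\X$
nearest to $x^k$.
\end{fact}

Substituting \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:accept} gives the
usual estimate
\begin{equation}\label{eq:descent}
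f(x^k)-f(x^{k+1})\ge\frac{\sigma_k}{12}\|s^k\|^3 .
\end{equation}
So if $\bar x$ is an accumulation point, then $f(x^k)\downarrow f(\bar x)$ and
$s^k\to0$, and passing to the limit in \eqref{eq:first}--\eqref{eq:second} gives
$\bar x\in\X$. If some $x^k$ lies in $\X$, the sequence is constant from then on and
there is no rate to study. We call a CR sequence \emph{non-terminating} if
$x^k\notin\X$ for all $k$. In that case $e_k>0$ for all $k$.

\section{Error Bound along a Subsequence of Iterates}\label{sec:SEB}

Let $c_*=0.5670\ldots$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:cstar}
(2+c)^4=64(1-c^2).
\end{equation}
The side condition mentioned in the Introduction is the following.

\begin{ass}\label{ass:side}
At the accumulation point $\bar x$, at least one of the following holds.
\begin{enumerate}
\item[(a)] For each $v\in K$, the limit
$\lim_{t\downarrow0}t^{-3}\max\{f(\bar x+tv)-f(\bar x),0\}$ exists.
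\item[(b)] $\liminf_{k\to\infty}\sigma_k>c_*L$.
\end{enumerate}
\end{ass}

Part (b) asks nothing of $f$ and covers the standard choice $\sigma_k=L$. Part (a)
asks nothing of $\sigma_k$. It follows from extra smoothness, and also from the
regularity conditions used in earlier work.

\begin{prop}\label{prop:side}
Let $\nabla^2f$ be $L$-Lipschitz near $\bar x\in\X$. Each of the following implies
Assumption~\ref{ass:side}(a).
\begin{enumerate}
\item[(i)] $f$ is three times differentiable at $\bar x$, or $f$ is semialgebraic.
\item[(ii)] $\dist(x,\X)\le\kappa\|\nabla f(x)\|^\gamma$ near $\bar x$, for some
$\kappa>0$ and $\gamma>1/2$.
\item[(iii)] $\max\{f(x)-f(\bar x),0\}^\theta\le\kappa\|\nabla f(x)\|$ near $\bar x$,
for some $\kappa>0$ and $\theta\in(0,2/3)$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $v\in K$ be a unit vector and $\phi(t):=f(tv)$. By Fact~\ref{fact:taylor},
$\phi(t)=O(t^3)$ and $\nabla f(tv)=O(t^2)$. In case (i), $\phi(t)/t^3$ has a limit as
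$t\downarrow0$, either by Taylor's theorem or because it is a bounded semialgebraic
function of one variable. In case (ii), a point $z_t\in\X$ nearest to $tv$ satisfies
$\|z_t-tv\|=O(t^{2\gamma})=o(t)$. Since $\|\nabla^2f(y)v\|\le L\|y\|$ near $0$, we get
$\phi'(t)=v^T(\nabla f(tv)-\nabla f(z_t))=o(t^2)$, so $\phi(t)=o(t^3)$. In case
(iii), $\max\{\phi(t),0\}=O(t^{2/\theta})=o(t^3)$.
\end{proof}

The next lemma collects the one-step estimates used throughout the paper.

\begin{lem}\label{lem:one}
Let $\bar x=0\in\X\cap\F$ and $f(0)=0$. Every $x\in\F$ satisfies
\begin{equation}\label{eq:exp}
\|\nabla f(x)-Hx\|\le\frac L2\|x\|^2,\qquad
\Big|f(x)-\frac12x^THx\Big|\le\frac L6\|x\|^3 .
\end{equation}
If moreover $s$ satisfies \eqref{eq:first} and $y:=x+s\in\F$, then
\begin{align}
\|\nabla f(y)\|&\le\tfrac{\sigma+L}2\|s\|^2,\label{eq:grad}\\
\mu\|Py\|&\le\tfrac{\sigma+L}2\|s\|^2+\tfrac L2\|y\|^2,\label{eq:range}\\
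\sigma\|s\|\,\|Qs\|&\le L\big(\|s\|^2+\|y\|^2\big).\label{eq:kernel}
\end{align}
\end{lem}

\begin{proof}
Fact~\ref{fact:taylor} gives \eqref{eq:exp} and, with \eqref{eq:first}, the bound
$\|\nabla f(y)+\frac\sigma2\|s\|s\|\le\frac L2\|s\|^2$. This bound yields
\eqref{eq:grad}. It also yields \eqref{eq:kernel}, because
$\|Q\nabla f(y)\|\le\frac L2\|y\|^2$ by \eqref{eq:exp}. Finally,
$\mu\|Py\|\le\|Hy\|\le\|\nabla f(y)\|+\frac L2\|y\|^2$, which gives \eqref{eq:range}.
\end{proof}

We now show that the SEB condition can be met at points where no error bound holds on
a neighborhood. The only requirement on the point is $H\ne0$. This is necessary, since
\eqref{eq:exp} rules out the SEB condition of order $2$ when $H=0$.

\begin{prop}\label{prop:fast}
Let $\nabla^2f$ be $L$-Lipschitz on an open ball $\F$ about $\bar x\in\X$, and suppose
that $H\ne0$ and $\sigma>2L$. Then every neighborhood of $\bar x$ contains a
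non-terminating CR sequence with $\sigma_k\equiv\sigma$ that satisfies the SEB
condition of order $2$ at $\bar x$ and converges Q-quadratically to $\bar x$.
\end{prop}

\begin{proof}
We run the method backward in $\Gamma:=\{y\ne0:\|Py\|\ge\frac12\|y\|\}$. By
\eqref{eq:exp}, the ratio $\|\nabla f(y)\|/\|y\|$ lies between two positive constants
for small $y\in\Gamma$. For such $y$, define
\[
\Phi(s):=\nabla f(y-s)+\nabla^2f(y-s)s+\tfrac\sigma2\|s\|s .
\]
Fact~\ref{fact:taylor} gives
$s^T\Phi(s)\ge\|s\|\big(\frac{\sigma-L}2\|s\|^2-\|\nabla f(y)\|\big)$ for small $s$.
Hence $s^T\Phi(s)\ge0$ on the sphere $\|s\|^2=2\|\nabla f(y)\|/(\sigma-L)$, and by
Brouwer's theorem $\Phi$ has a zero $s$ in the closed ball that it bounds. Put
$x:=y-s$. Then \eqref{eq:first} holds, and by \eqref{eq:grad},
\[
\frac{2\|\nabla f(y)\|}{\sigma+L}\le\|s\|^2\le\frac{2\|\nabla f(y)\|}{\sigma-L}.
\]
As $y\to0$ in $\Gamma$, we therefore have $\|y\|=o(\|s\|)$ and $\|x\|/\|s\|\to1$. Since
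$\nabla^2f(x)\succeq-L\|x\|I$ and $\sigma>2L$, condition \eqref{eq:second} holds for
small $y$, so $x\mapsto y$ is a CR step. By \eqref{eq:kernel},
$\|Qx\|\le(L/\sigma+o(1))\|x\|\le\frac12\|x\|$, so $x\in\Gamma$. Thus there are
$c,C>0$ such that every small $y\in\Gamma$ has a predecessor $x\in\Gamma$ with
\begin{equation}\label{eq:pred}
c\|x\|^2\le\|y\|\le\min\big\{C\|x\|^2,\tfrac12\|x\|\big\}.
\end{equation}

Fix a small $r>0$ and take $y_j\to0$ in $\Gamma$, which is possible because $H\neq0$.
Starting from $y_j$, take predecessors until the norm first exceeds $r$. This gives a
finite CR sequence that starts at a point with norm in $(r,\sqrt{r/c}\,]$ and ends at
$y_j$. Its length tends to infinity with $j$, by the first inequality in
\eqref{eq:pred}. Conditions \eqref{eq:first}, \eqref{eq:second}, and \eqref{eq:pred}
pass to limits. A diagonal argument therefore yields an infinite CR sequence in
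$\Gamma\cap\BB_{\sqrt{r/c}}$ whose consecutive terms satisfy \eqref{eq:pred}. It
converges Q-quadratically to $0$, and $\|\nabla f(x^k)\|/e_k$ is bounded away from zero.
\end{proof}

\section{Quadratic Convergence of the CR Method}\label{sec:main}

We need two lemmas. The first solves the extremal problem from which $c_*$ arises.

\begin{lem}\label{lem:moment}
Suppose that $u:[0,1]\to[-L,L]$ is measurable and
\begin{equation}\label{eq:moment}
\int_0^1u(t)\,dt\le\frac\sigma2,\qquad\int_0^1tu(t)\,dt=\frac\sigma2,\qquad
\int_0^1t^2u(t)\,dt\le\frac\sigma3 .
\end{equation}
Then $\sigma\le c_*L$. Moreover, some $u_*:[0,1]\to\{-1,1\}$ satisfies
\eqref{eq:moment} with $\sigma=c_*$ and equality throughout.
\end{lem}

\begin{proof}
Put $\ell:=(2+c_*)/4$ and $a:=2(1+c_*)/(2+c_*)$. Then $a\ell=(1+c_*)/2$, and by
\eqref{eq:cstar},
\[
a(4-3a)=\frac{4(1-c_*^2)}{(2+c_*)^2}=\ell^2 .
\]
Let $t_1:=(a-\ell)/2\approx0.290$ and $t_2:=(a+\ell)/2\approx0.931$. Then
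$t_2^2-t_1^2=a\ell$ and $t_2^3-t_1^3=\ell(3a^2+\ell^2)/4=a\ell$. Let $u_*=1$ on
$[t_1,t_2]$ and $u_*=-1$ elsewhere. Its three moments are
\[
2\ell-1=\frac{c_*}2,\qquad a\ell-\frac12=\frac{c_*}2,\qquad
\frac{2a\ell-1}3=\frac{c_*}3,
\]
which proves the second claim. Now let $w(t):=(t-t_1)(t_2-t)=-t_1t_2+at-t^2$ and
$\beta:=-\frac12t_1t_2+\frac12a-\frac13$. We have
$\int_0^1|w|=\int_0^1wu_*=c_*\beta$, so $\beta>0$. By \eqref{eq:moment},
$\sigma\beta\le\int_0^1wu\le Lc_*\beta$.
\end{proof}

The second lemma says that a CR step cannot remove almost all of an error that lies
almost in $K$.

\begin{lem}\label{lem:key}
Let $\bar x$ be an accumulation point of a non-terminating CR sequence, and let
Assumptions~\ref{ass:lip} and~\ref{ass:side} hold. Then there are
$\delta\in(0,\frac12]$ and $k_0$ such that, for all $k\ge k_0$,
\[
e_{k+1}<\delta e_k\quad\Longrightarrow\quad\|P(x^k-\bar x)\|>\delta e_k .
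\]
\end{lem}

\begin{proof}
Suppose not. Then $e_{k+1}=o(e_k)$ and $\|Px^k\|=o(e_k)$ along an infinite set of
indices, to which all limits below refer. Eventually $e_k\le2\|s^k\|$, so $e_k\to0$.
After thinning the index set, there are a unit vector $v\in K$ and a number
$\sigma>0$ with
\[
x^k/e_k\to v,\qquad s^k/e_k\to-v,\qquad\sigma_k\to\sigma .
\]
The functions $h_k(t):=v^T\nabla^2f(te_kv)v/e_k$ are $L$-Lipschitz on $[0,1]$ and
vanish at $0$. By the Arzel\`a--Ascoli theorem we may assume that they converge
uniformly to an $L$-Lipschitz function $h$ with $h(0)=0$. For $t\in[0,1]$, define
\[
A_k(t):=\frac{\nabla^2f(tx^k)-H}{e_k},\qquad
B_k(t):=\frac{\nabla^2f(x^k+(1-t)s^k)-H}{e_k}.
\]
Both $tx^k$ and $x^k+(1-t)s^k$ equal $te_kv+o(e_k)$, uniformly in $t$. Hence $A_k$
and $B_k$ are uniformly bounded, and $v^TA_k(t)v$ and $v^TB_k(t)v$ converge uniformly
to $h(t)$.

Take the inner product of \eqref{eq:first} with $v$, evaluate \eqref{eq:second} at
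$v$, and write \eqref{eq:accept} using the integral form of Taylor's remainder. Since
$Hv=0$, we obtain
\begin{gather*}
e_k\int_0^1v^TA_k(t)x^k\,dt+e_kv^TA_k(1)s^k+\frac{\sigma_k}2\|s^k\|\,v^Ts^k=0,\\
e_kv^TA_k(1)v+\frac{\sigma_k}2\|s^k\|\ge0,\\
e_k\int_0^1t\,(s^k)^T\big(B_k(t)-B_k(1)\big)s^k\,dt\le\frac{\sigma_k}6\|s^k\|^3 .
\end{gather*}
Divide these by $e_k^2$, $e_k$, and $e_k^3$, respectively, and pass to the limit:
\begin{equation}\label{eq:limit}
\int_0^1\big(h(t)-h(1)\big)dt=\frac\sigma2,\qquad-h(1)\le\frac\sigma2,\qquad
\int_0^1t\big(h(t)-h(1)\big)dt\le\frac\sigma6 .
\end{equation}
Let $u:=-h'$, so that $|u|\le L$ a.e.\ and $h(t)-h(1)=\int_t^1u$. By Fubini's
theorem, \eqref{eq:limit} is the system \eqref{eq:moment}. Lemma~\ref{lem:moment}
gives $\sigma\le c_*L$, so Assumption~\ref{ass:side}(b) fails.

Hence Assumption~\ref{ass:side}(a) holds. Let $\alpha\ge0$ be the limit that it
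provides for $v$, and set
\[
\psi(t):=\lim\frac{f(te_kv)}{e_k^3}=\int_0^t(t-\tau)h(\tau)\,d\tau,\qquad t\in[0,1].
\]
Then $\max\{\psi(t),0\}=\alpha t^3$. Integration by parts and \eqref{eq:moment} give
\[
\psi(1)=-\frac12\int_0^1(1-t)^2u(t)\,dt
\ge-\frac12\Big(\frac\sigma2-\sigma+\frac\sigma3\Big)=\frac\sigma{12}.
\]
So $\alpha>0$ and $\psi(t)=\alpha t^3$ on $[0,1]$. Then $u=-\psi'''=-6\alpha<0$,
which contradicts the equality in \eqref{eq:moment}.
\end{proof}

\noindent{\bf Remark.} The proof in \cite{YZS} applies \eqref{eq:EB} at every new
iterate and so moves forward in $k$. Without \eqref{eq:EB}, a fast step need not be
followed by another. Lemma~\ref{lem:key} lets us show instead that a late fast step
must be \emph{preceded} by another. This is why a subsequence is enough.

\begin{thm}\label{thm:main}
Let $\bar x$ be an accumulation point of a non-terminating CR sequence
$\{x^k\}_{k\ge0}$, and let Assumptions~\ref{ass:lip} and~\ref{ass:side} hold. Then
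exactly one of the following alternatives holds, for some $C,\delta>0$ and all large $k$.
\begin{enumerate}
\item[{\rm(F)}] $e_k\to0$,\quad $e_{k+1}\le Ce_k^2$,\quad
$e_k\le C\|\nabla f(x^k)\|$,\quad and\quad $e_k^2\le C\big(f(x^k)-f(\bar x)\big)$.
\item[{\rm(S)}] $e_{k+1}\ge\delta e_k$,\quad
$\|\nabla f(x^k)\|+\|P(x^k-\bar x)\|\le Ce_k^2$,\quad and\quad
$f(x^k)-f(\bar x)\le Ce_k^3$.
\end{enumerate}
Moreover, the following statements are equivalent.
\begin{enumerate}
\item[(i)] The whole sequence converges Q-quadratically to $\bar x$.
\item[(ii)] The SEB condition of order $2$ holds at $\bar x$.
\item[(iii)] $\limsup_{k\to\infty}\big(f(x^k)-f(\bar x)\big)/e_k^3=\infty$.
\item[(iv)] $\liminf_{k\to\infty}e_{k+1}/e_k=0$.
\item[(v)] $\|\nabla f(x^k)\|/\dist^2(x^k,\X)\to\infty$ along every subsequence that
converges to $\bar x$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\delta$ and $k_0$ from Lemma~\ref{lem:key}, and call an index $k$ \emph{fast}
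if $e_{k+1}<\delta e_k$. Put $b:=(\overline\sigma+L)/2$ and $C_0:=2b/(\mu\delta)$.
Since $s^k\to0$, there is $k_1\ge k_0$ such that
\[
\|s^k\|\le\min\Big\{\frac{\mu\delta}{2L},\frac\delta{3C_0}\Big\}
\qquad\text{for all }k\ge k_1 .
\]
We claim that
\begin{equation}\label{eq:back}
\text{if $k\ge k_1$ and $k+1$ is fast, then $k$ is fast and }e_{k+1}\le4C_0e_k^2 .
\end{equation}
Indeed, as $k+1$ is fast, we have $e_{k+1}\le2\|s^{k+1}\|\le\mu\delta/L$.
Lemma~\ref{lem:key} and \eqref{eq:range} then give
\[
\mu\delta e_{k+1}\le\mu\|Px^{k+1}\|\le b\|s^k\|^2+\frac L2e_{k+1}^2
\le b\|s^k\|^2+\frac{\mu\delta}2e_{k+1}.
\]
Hence $e_{k+1}\le C_0\|s^k\|^2\le\frac\delta3\|s^k\|$. It follows that
$e_k\ge\|s^k\|-e_{k+1}\ge\frac12\|s^k\|$. Therefore $e_{k+1}\le4C_0e_k^2$ and
$e_{k+1}\le\frac23\delta e_k<\delta e_k$, which proves \eqref{eq:back}.

Suppose that infinitely many indices are fast. By backward induction using
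\eqref{eq:back}, every $k\ge k_1$ is fast and satisfies $e_{k+1}\le4C_0e_k^2$. In
particular $e_k\to0$. By Lemma~\ref{lem:key} and \eqref{eq:exp},
\[
\|\nabla f(x^k)\|\ge\mu\delta e_k-\frac L2e_k^2,\qquad
f(x^k)\ge\frac{\mu\delta^2}2e_k^2-\frac L6e_k^3,
\]
so (F) holds.

Otherwise $e_{k+1}\ge\delta e_k$ for all large $k$, and so
$\|s^k\|\le(1+\delta^{-1})e_{k+1}$. By \eqref{eq:grad} and \eqref{eq:range}, both
$\|\nabla f(x^{k+1})\|$ and $\|Px^{k+1}\|$ are $O(e_{k+1}^2)$. By \eqref{eq:exp},
$f(x^k)\le\frac12\|H\|\,\|Px^k\|e_k+\frac L6e_k^3=O(e_k^3)$. Thus (S) holds.

The two alternatives exclude each other because $e_k>0$. Alternative (F) implies
(i)--(v), while each of (i)--(iv) is incompatible with (S). It remains to prove that
(v) implies (ii). Let $d_k:=\dist(x^k,\X)$. By (v), there is $\rho>0$ with
$\BB_{2\rho}\subset\F$ such that $\|\nabla f(x^k)\|\ge4bc_1^2d_k^2$ whenever
$e_k\le(1+c_1)\rho$. If $e_k\le\rho$, then Fact~\ref{fact:step} gives
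$\|s^k\|\le c_1d_k$. Hence $e_{k+1}\le(1+c_1)\rho$, and by \eqref{eq:grad},
\[
4bc_1^2d_{k+1}^2\le\|\nabla f(x^{k+1})\|\le bc_1^2d_k^2,
\qquad\text{so}\qquad d_{k+1}\le\tfrac12d_k .
\]
Choose $j$ with $(1+2c_1)e_j\le\rho$. By induction, $e_k\le e_j+2c_1d_j\le\rho$ for
all $k\ge j$. The steps are therefore summable, the sequence converges to its
accumulation point $\bar x$, and $e_k\le\sum_{i\ge k}\|s^i\|\le2c_1d_k$ for $k\ge j$.
Together with (v), this gives (ii).
\end{proof}

As a first consequence we recover \cite[Theorem~2]{YZS}, in the pointwise form given
in \cite{LMZ}.

\begin{coro}\label{cor:EB}
Under Assumption~\ref{ass:lip}, if \eqref{eq:EB} holds near an accumulation point
$\bar x$ of a CR sequence, then the sequence converges Q-quadratically to $\bar x$.
\end{coro}

\begin{proof}
We may assume that the sequence is non-terminating. Proposition~\ref{prop:side}(ii)
gives Assumption~\ref{ass:side}, and \eqref{eq:EB} gives statement (v) of
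Theorem~\ref{thm:main}.
\end{proof}

The other neighborhood conditions in Proposition~\ref{prop:side} are also covered.
Condition (ii) there implies (v), and condition (iii) implies (iv) by the superlinear
rate in \cite[Theorem~3.2]{QP}.

\medskip
\noindent{\bf Remark (inexact steps).} Suppose that $\bar x\in\X$ and
$f(\bar x+tv)-f(\bar x)=o(t^3)$ for all $v\in K$, as happens at any local minimizer of
a $C^3$ function. Under Assumption~\ref{ass:lip}, the alternative (F)/(S) and the
equivalence of (i)--(iv) then hold for any sequence $x^k\ne\bar x$ that accumulates at
$\bar x$ and whose steps $s^k=x^{k+1}-x^k$ satisfy
\[
s^k\to0,\qquad\|\nabla f(x^{k+1})\|=O(\|s^k\|^2),\qquad
\|\nabla_sm_{\sigma_k}(s^k;x^k)\|=O\big(\|s^k\|\,\|\nabla f(x^k)\|\big)
\]
with $\sigma_k\in[\underline\sigma,\overline\sigma]$. Indeed, in the proof of
Lemma~\ref{lem:key} we have $\nabla f(x^k)=o(e_k)$ by \eqref{eq:exp}. So the residual
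in \eqref{eq:first} is $o(e_k^2)$, and the equality in \eqref{eq:limit} persists. This
is already a contradiction, because now $\psi=0$ and hence $h=0$. The relevant part of
the proof of Theorem~\ref{thm:main} uses only that lemma, \eqref{eq:exp}, and the first
two conditions above.

\medskip
With one more derivative, the gap between the two alternatives widens. At a local
minimizer, even linear convergence is then possible only if it is Q-quadratic.

\begin{thm}\label{thm:smooth}
Let $\bar x$ be an accumulation point of a non-terminating CR sequence, and let
Assumption~\ref{ass:lip} hold. Suppose that $\nabla^3f$ exists and is Lipschitz near
$\bar x$, and that $\bar x$ is a local minimizer (or merely that
$\nabla^3f(\bar x)[v,v,v]=0$ for all $v\in K$). Then the following statements are
equivalent.
\begin{enumerate}
\item[(i)] The whole sequence converges Q-quadratically to $\bar x$.
\item[(ii)] The SEB condition of order $3$ holds at $\bar x$.
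\item[(iii)] $\limsup_{k\to\infty}\big(f(x^k)-f(\bar x)\big)/e_k^4=\infty$.
\item[(iv)] $\liminf_{k\to\infty}k^2e_k=0$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:main} applies by Proposition~\ref{prop:side}(i). Alternative (F)
implies all four statements, and (S) excludes (i). So we assume (S) and show that
(ii)--(iv) fail.

Let $T:=\nabla^3f(0)$. For $v\in K$ we have $f(tv)=\frac16t^3T[v,v,v]+O(t^4)$, so local
minimality indeed gives $T[v,v,v]=0$. By polarization, $T$ vanishes on
$K\times K\times K$. We first prove that
\begin{equation}\label{eq:threehalves}
f(x^k)=O(e_k^4),\qquad\|s^k\|=O(e_k^{3/2}).
\end{equation}
Both left-hand sides are bounded, so only indices with small $e_k$ matter. Put
$w^k:=Qx^k$. By (S), $x^k-w^k=Px^k=O(e_k^2)$. Taylor's theorem gives
\begin{gather*}
f(x^k)=\tfrac12(x^k)^THx^k+\tfrac16T[w^k,w^k,w^k]+O(e_k^4)=O(e_k^4),\\
\nabla f(x^k)=Hx^k+\tfrac12T[w^k,w^k]+O(e_k^3),\qquad
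\nabla^2f(x^k)=H+T[w^k]+O(e_k^2).
\end{gather*}
Consequently,
\begin{equation}\label{eq:blocks}
Q\nabla f(x^k)=O(e_k^3),\qquad Q\nabla^2f(x^k)Q=O(e_k^2),\qquad
Q\nabla^2f(x^k)P=O(e_k).
\end{equation}
Since $f(x^{k+1})\ge0$, \eqref{eq:descent} gives $s^k=O(e_k)$. By \eqref{eq:first}
and (S),
\[
Hs^k=-\nabla f(x^k)-\big(\nabla^2f(x^k)-H\big)s^k-\tfrac{\sigma_k}2\|s^k\|s^k
=O(e_k^2),
\]
so $Ps^k=O(e_k^2)$. Applying $Q$ to \eqref{eq:first} and using \eqref{eq:blocks}, we
get $\|Qs^k\|^2\le\|s^k\|\,\|Qs^k\|=O(e_k^3)$. This proves \eqref{eq:threehalves},
and so (iii) fails. Next, \eqref{eq:grad}, \eqref{eq:threehalves}, and
$e_{k+1}\ge\delta e_k$ give $\|\nabla f(x^{k+1})\|=O(e_k^3)=O(e_{k+1}^3)$, so (ii) fails.

Finally, put $\xi_k:=e_k^{-1/2}$ and choose $M>0$ with $\|s^k\|\le Me_k^{3/2}$ for
large $k$. Then $e_{k+1}\ge e_k(1-M/\xi_k)$. If $\xi_k\ge2M$, the inequality
$(1-z)^{-1/2}\le1+z$ on $[0,\frac12]$ gives $\xi_{k+1}\le\xi_k+M$. If $\xi_k<2M$, then
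$\xi_{k+1}\le2M\delta^{-1/2}$ by (S). Hence $\xi_k=O(k)$, and (iv) fails.
\end{proof}

\section{Sharpness of the Convergence Results}\label{sec:sharp}

\subsection{The Exponents and the Constant $c_*$}

For $f(x)=|x|^3/6$, $\sigma_k\equiv1$, and $x^0>0$, equation \eqref{eq:first} gives
$x^{k+1}=(2-\sqrt2)x^k$. The ratios in (ii) and (iii) of Theorem~\ref{thm:main} are
then positive constants, so their exponents cannot be raised.

For $f(x)=x^4/4$, $\sigma_k\equiv\sigma$, and small $x^0>0$, the step length $t$ at
$x>0$ solves $x^3=3x^2t+\frac\sigma2t^2$. Thus $t<x/3$, and
$t\sim\sqrt{2/\sigma}\,x^{3/2}$ as $x\downarrow0$. Hence
$(x^{k+1})^{-1/2}-(x^k)^{-1/2}\to(2\sigma)^{-1/2}$, so $k^2x^k\to2\sigma$. None of the
three exponents in Theorem~\ref{thm:smooth} can therefore be improved.

The next result shows that Assumption~\ref{ass:side} cannot be dropped from
Theorem~\ref{thm:main} and that $c_*$ cannot be lowered.

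\begin{prop}\label{prop:cstar}
For each $\sigma\in(0,c_*)$, there are a coercive $f\in C^2(\RR)$ with $1$-Lipschitz
second derivative and a non-terminating CR sequence with $\sigma_k\equiv\sigma$ that
converges Q-superlinearly but not Q-quadratically.
\end{prop}

\begin{proof}
Define $\psi_*$ on $[0,1]$ by $\psi_*(0)=\psi_*'(0)=\psi_*''(0)=0$ and
$\psi_*'''=-(\sigma/c_*)u_*$ a.e. By Lemma~\ref{lem:moment},
$(\psi_*,\psi_*',\psi_*'')(1)=(\frac\sigma{12},0,-\frac\sigma2)$. For a small
$\eta>0$, put
\[
\ell_k:=\frac{\eta^k}{k!},\qquad
\epsilon_k:=\frac{\ell_{k+1}}{\ell_k}\le\eta,\qquad
x^k:=\sum_{j\ge k}\ell_j,\qquad
F_k:=\Big(\frac\sigma{12}+\frac\eta2\Big)\sum_{j\ge k}\ell_j^3 .
\]
By Hermite interpolation, we can add to $\psi_*$ a polynomial of degree at most five
to obtain a function $\psi_k$ with
\begin{align*}
(\psi_k,\psi_k',\psi_k'')(0)&=\big(0,\ \eta\epsilon_k^2,\ (\eta-\tfrac\sigma2)\epsilon_k\big),\\
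(\psi_k,\psi_k',\psi_k'')(1)&=\big(\tfrac\sigma{12}+\tfrac\eta2,\ \eta,\ \eta-\tfrac\sigma2\big).
\end{align*}
The coefficients of this polynomial are $O(\eta)$, uniformly in $k$. Since
$\sigma/c_*<1$, we can fix $\eta$ so that $|\psi_k'''|\le1$ a.e.\ for all $k$. Define
\[
f(x^{k+1}+\ell_kt):=F_{k+1}+\ell_k^3\psi_k(t),\qquad t\in[0,1].
\]
The pieces match to second order, with
\[
f(x^k)=F_k,\qquad f'(x^k)=\eta\ell_k^2,\qquad f''(x^k)=(\eta-\tfrac\sigma2)\ell_k,
\]
and $f,f',f''$ tend to $0$ as $x\downarrow0$. Extend $f$ by $|x|^3/6$ for $x\le0$, and
for $x\ge x^0$ by the cubic with third derivative $1$ that matches to second order.
Then $f$ is coercive and $C^2$, and $f''$ is $1$-Lipschitz.

At $x^k$, the step $s=-\ell_k$ satisfies \eqref{eq:first}, and
$f''(x^k)+\frac\sigma2\ell_k=\eta\ell_k>0$. It is therefore the unique minimizer of the
model. Also
$m_\sigma(-\ell_k;x^k)=F_k-(\frac\sigma{12}+\frac\eta2)\ell_k^3=f(x^{k+1})$, so
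\eqref{eq:accept} holds. Since $x^k\sim\ell_k$, we have $x^{k+1}/x^k\to0$ and
$x^{k+1}/(x^k)^2\to\infty$.
\end{proof}

\subsection{Necessity of the EB Condition for Uniformly Fast Convergence}

We now prove a converse to Corollary~\ref{cor:EB}. A result in the same spirit for the
gradient method, namely that the Polyak--\L{}ojasiewicz inequality is necessary for
linear convergence, is given in \cite{AKZ}. We use the following classical inequality.

\begin{fact}[\L{}ojasiewicz~\cite{L63}]\label{fact:loj}
If $f$ is real analytic near $\bar x$, there are $\theta\in(0,1)$ and $c>0$ such that
$|f(x)-f(\bar x)|^\theta\le c\|\nabla f(x)\|$ for all $x$ near $\bar x$.
\end{fact}

\begin{thm}\label{thm:nec}
Let $\bar x$ be a local minimizer of $f$. Suppose that on an open ball $\F$ about
$\bar x$, $f$ is real analytic and $\nabla^2f$ is $L$-Lipschitz. Consider CR sequences
with $\sigma_k\equiv\sigma>2L$. Then the following statements are equivalent.
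\begin{enumerate}
\item[(i)] The EB condition \eqref{eq:EB} holds near $\bar x$.
\item[(ii)] Every CR sequence that converges to $\bar x$ does so Q-quadratically.
\end{enumerate}
If they fail, then for every small $r>0$ there is a CR sequence with
$\|x^0-\bar x\|=r$ that converges to $\bar x$ and satisfies
$\liminf_{k\to\infty}k^2e_k>0$.
\end{thm}

The length estimate in Step 3 below is the standard \L{}ojasiewicz argument;
compare \cite{AMA} and \cite[Theorem~3.1]{QP}. We repeat it because we need uniformity
in the initial point. The limit map $\pi$ is a discrete analog of the gradient-flow
retraction in \cite{L63}.

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Corollary~\ref{cor:EB}, applied to a tail of the sequence, shows that (i) implies (ii).
It remains to construct the slow sequences when (i) fails. In that case $K\ne\{0\}$ by
\eqref{eq:exp}. Below, $\rho\in(0,\mu/(2L)]$ is a small radius that may be decreased in
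Steps 1 and 2.

\smallskip
\emph{Step 1: near $0$, the CR step is unique and depends continuously on $x$.}
Let $s$ minimize $m_\sigma(\cdot\,;x)$, where $x\in\BB_\rho$. From \eqref{eq:first} and
$\nabla^2f(x)\succeq-L\|x\|I$ we get
$\frac\sigma2\|s\|^2\le\|\nabla f(x)\|+L\|x\|\,\|s\|$. So $s\to0$ as $x\to0$, uniformly
over the minimizers. We may thus assume that $x$ and $y:=x+s$ lie in a small open ball
about $0$ inside $\F$, on which $f\ge0$ and Fact~\ref{fact:loj} holds. For unit vectors
$d$ and small $t>0$,
\[
0\le f(y+td)+f(y-td)\le2f(y)+t^2d^T\nabla^2f(y)d+Ct^4,
\]
with $C$ independent of $y,d,t$. Take $t=f(y)^{1/4}$, or let $t\downarrow0$ if
$f(y)=0$. This gives $\nabla^2f(y)\succeq-(2+C)\sqrt{f(y)}\,I$. By
Fact~\ref{fact:loj} and \eqref{eq:grad}, $\sqrt{f(y)}=O(\|s\|^{1/\theta})$. Therefore
\[
\nabla^2f(x)+\frac\sigma2\|s\|I\succeq
\Big[\Big(\frac\sigma2-L\Big)\|s\|-O\big(\|s\|^{1/\theta}\big)\Big]I,
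\]
which is positive definite if $s\ne0$ and $\rho$ is small. By Fact~\ref{fact:opt}, a
nonzero minimizer is the only minimizer, so the minimizer is always unique. The map
$\T(x):=x+s$ is bounded on $\BB_\rho$ and has a closed graph by Fact~\ref{fact:opt}.
It is therefore continuous.

\smallskip
\emph{Step 2: an invariant cone.} We claim that there are $\epsilon\in(0,1]$ and
$\rho>0$ such that, with $\mathcal C:=\{x:\|Px\|\le\epsilon\|Qx\|\}$, every nonzero
$x\in\mathcal C\cap\BB_\rho$ and $y=\T(x)$ satisfy
\begin{equation}\label{eq:cone}
\|Qy-Qx\|<\|Qy\|,\qquad\|x\|\le4\|y\|,\qquad y\in\mathcal C .
\end{equation}
Suppose that no choice of $\epsilon$ and $\rho$ ensures the first inequality. Then there
are nonzero $x_j\to0$ with $\|Px_j\|=o(\|x_j\|)$ and $\|Qy_j-Qx_j\|\ge\|Qy_j\|$, where
$y_j=\T(x_j)$. Let $\nu_j:=\max\{\|x_j\|,\|y_j\|\}\to0$. By \eqref{eq:range},
$Py_j=O(\nu_j^2)$. So a subsequence of $(x_j,y_j)/\nu_j$ converges to a nonzero pair
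$(\xi,\zeta)\in K\times K$. By \eqref{eq:kernel}, this pair satisfies
\[
(\sigma-L)\|\zeta-\xi\|^2\le L\|\zeta\|^2\le L\|\zeta-\xi\|^2 .
\]
As $\sigma>2L$, this forces $\xi=\zeta=0$, a contradiction. Now fix $\epsilon$ and
$\rho$ for which the first inequality holds. It gives $\|x\|\le2\|Qx\|\le4\|Qy\|$, and
hence the second. Then $\|y-x\|\le5\|y\|$, and \eqref{eq:range} gives
$\|Py\|=O(\|y\|^2)$. So $y\in\mathcal C$ after decreasing $\rho$.

\smallskip
\emph{Step 3: the iterates converge uniformly.} Let $x^k=\T^k(x^0)$ and $f_k:=f(x^k)$,
and suppose that $x^0,\ldots,x^N\in\BB_\rho$. Put
$\Delta_k:=f_k^{1-\theta}-f_{k+1}^{1-\theta}$, and let $1\le k\le N$. If $f_k>0$,
concavity and \eqref{eq:descent} give
$\Delta_k\ge(1-\theta)f_k^{-\theta}\frac\sigma{12}\|s^k\|^3$. Also
$f_k^\theta=O(\|s^{k-1}\|^2)$ by Fact~\ref{fact:loj} and \eqref{eq:grad}. Hence
$\|s^k\|^3\le C_1\|s^{k-1}\|^2\Delta_k$, with $C_1$ independent of $x^0$ and $k$. This
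also holds if $f_k=0$, since then $s^k=0$. By the arithmetic--geometric mean inequality,
$\|s^k\|\le\frac23\|s^{k-1}\|+\frac13C_1\Delta_k$. Summing and using
\eqref{eq:descent} once more, we find for $0\le j\le N$ that
\begin{equation}\label{eq:length}
\sum_{k=j}^N\|s^k\|\le3\|s^j\|+C_1f_j^{1-\theta}\le\Lambda(f_j),\qquad
\Lambda(t):=3\Big(\frac{12t}\sigma\Big)^{1/3}+C_1t^{1-\theta}.
\end{equation}
Let $r>0$ be any radius such that $\|x\|+\Lambda(f(x))\le\rho$ on $\BB_r$. By induction
and \eqref{eq:length}, all orbits starting in $\BB_r$ stay in $\BB_\rho$ and have
summable steps. The continuous functions $f\circ\T^k$ decrease to $0$ on $\BB_r$,
because $f_k^\theta=O(\|s^{k-1}\|^2)$. By Dini's theorem they do so uniformly. By
\eqref{eq:length}, $\T^k$ converges uniformly on $\BB_r$ to a continuous map $\pi$ with
$f\circ\pi=0$. The values of $\pi$ are local minimizers, so they lie in
$\X\cap\BB_\rho$.

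\smallskip
\emph{Step 4: a degree argument.} Let $D:=K\cap\BB_r$, and let $\partial D$ be its
boundary in $K$. Suppose that $\pi(v)\ne0$ for all $v\in\partial D$. By
\eqref{eq:cone}, the orbit of each such $v$ stays in $\mathcal C\setminus\{0\}$. Hence
$\pi(v)\in\mathcal C$, and so $Q\pi(v)\ne0$. By the first inequality in
\eqref{eq:cone}, the straight-line homotopy between the maps
$Q\T^k,Q\T^{k+1}:D\to K$ has no zero on $\partial D$. As $Q\T^0$ is the identity on
$D$, all these maps have Brouwer degree $1$ at $0$. The same is true of their uniform
limit $Q\pi$. Hence $Q\pi(D)$ contains a neighborhood of $0$ in $K$.

For every $x$ near $0$ there is thus a point $z\in\X\cap\BB_\rho$ with $Qz=Qx$. Since
$x-z\in K^\perp$,
\[
\|\nabla f(x)\|=\|\nabla f(x)-\nabla f(z)\|\ge\|H(x-z)\|-L\rho\|x-z\|
\ge\frac\mu2\dist(x,\X).
\]
This is (i), contrary to our assumption. Therefore $\pi(v)=0$ for some
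$v\in\partial D$. The CR sequence starting at $v$ converges to $0$ and satisfies
$e_{k+1}\ge e_k/4>0$ by \eqref{eq:cone}. So it is non-terminating and does not converge
Q-quadratically. By Theorem~\ref{thm:smooth}, $\liminf_{k\to\infty}k^2e_k>0$.
\end{proof}

\section{Application to Over-Parameterized Low-Rank Matrix Recovery}\label{sec:app}

Let $X^\star\in\RR^{n\times n}$ be positive semidefinite of rank $r^\star\ge1$, and let
$\mathcal A:\RR^{n\times n}\to\RR^m$ be linear. Consider
\[
f(U):=\frac1{4m}\|\mathcal A(UU^T-X^\star)\|^2,\qquad U\in\RR^{n\times r}.
\]
We assume the restricted isometry property: for some $\delta_{2r}<1$ and all $X$ of
rank at most $2r$,
\begin{equation}\label{eq:rip}
(1-\delta_{2r})\|X\|_F^2\le\frac1m\|\mathcal A(X)\|^2\le(1+\delta_{2r})\|X\|_F^2 .
\end{equation}
For $r\ge r^\star$, the set of global minimizers is $\mathcal U:=\{U:UU^T=X^\star\}$.
When $r=r^\star$ and $\delta_{2r}<1/10$, the EB condition and Q-quadratic convergence
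were established in \cite{YZS}. If the rank is overestimated, the EB condition fails,
but our results still apply.

\begin{thm}
Suppose that $r^\star<r\le n$ and that \eqref{eq:rip} holds. Let $\bar U\in\mathcal U$.
\begin{enumerate}
\item[(i)] The EB condition fails on every neighborhood of $\bar U$.
\item[(ii)] A non-terminating CR sequence $\{U^k\}_{k\ge0}$ that accumulates at
$\bar U$ converges Q-quadratically if and only if
\[
\limsup_{k\to\infty}\frac{\|U^k(U^k)^T-X^\star\|_F}{\|U^k-\bar U\|_F^2}=\infty .
\]
Otherwise, $\liminf_{k\to\infty}k^2\|U^k-\bar U\|_F>0$.
\item[(iii)] For every large constant parameter $\sigma$, non-terminating sequences of
both kinds converge to $\bar U$ from initial points arbitrarily close to $\bar U$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By Fact~\ref{fact:loj}, $\X$ coincides with $\mathcal U$ near $\bar U$. Choose unit
vectors $a\in\RR^n$ and $w\in\RR^r$ with $X^\star a=0$ and $\bar Uw=0$, and let
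$U_t:=\bar U+taw^T$. Then $U_tU_t^T-X^\star=t^2aa^T$, so $\nabla f(U_t)=O(t^2)$. Every
$U\in\mathcal U$ satisfies $U^Ta=0$, whereas $U_t^Ta=tw$. Hence $\dist(U_t,\X)\ge t$ for
small $t>0$, and \eqref{eq:EB} fails.

(ii) By \eqref{eq:rip}, $f(U)$ lies between two positive multiples of
$\|UU^T-X^\star\|_F^2$. In particular $f$ is a coercive polynomial, so
Assumption~\ref{ass:lip} holds on a large ball. Now apply Theorem~\ref{thm:smooth}.

(iii) Since $f(t\bar U)=(t^2-1)^2\|\mathcal A(X^\star)\|^2/(4m)$, we have
$\nabla^2f(\bar U)\ne0$. Proposition~\ref{prop:fast} provides the fast sequences. Part
(i) and Theorem~\ref{thm:nec} provide the slow ones.
\end{proof}

\section{Conclusions}\label{sec:end}

Under a side condition that is automatic for $C^3$ objectives and for $\sigma_k\ge L$,
Q-quadratic convergence of a CR sequence is equivalent to a H\"olderian error bound
along a subsequence. At local minimizers of $C^4$ functions there is no rate between
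Q-quadratic and $k^{-2}$. At local minimizers of analytic functions, with $\sigma>2L$,
the EB condition of \cite{YZS} is exactly the condition under which the slow alternative
never occurs. We do not know whether Theorem~\ref{thm:nec} remains true for smaller
$\sigma$, where the CR step can be discontinuous, or whether Theorem~\ref{thm:main} has
a counterpart for nonsmooth composite problems.

\end{document}
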